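\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\cS{{\cal S}}
\def\cA{{\cal A}}
\def\one{{\bf 1}}
\def\conv{{\rm conv}}
\newcommand{\claim}[1]{\vskip.3cm\noindent\emph{Claim #1:}}
\newcommand{\pclaim}[1]{\vskip.15cm\noindent\emph{Proof of Claim #1:}}
\newcommand{\step}[1]{\vskip.2cm\noindent\emph{Step #1.}}

\begin{document}

\title{\bf Multi-dimensional nonlinear optimization on independence
systems using few independent sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Onn and Weismantel showed that a linear-optimization oracle for an
$n$-element independence system does not allow efficient optimization of
a nonlinear function of two linear criteria, even approximately. We show
that, for any fixed number $d$ of criteria and any objective function,
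the same oracle allows the exact optimum to be matched by a union of few
independent sets. For bounded weights, $d+1$ sets are found in polynomial
time. For polynomially bounded weights, $O(\log n/\log\log n)$ sets are
found in quasi-polynomial time, and this order is best possible. More
generally, we determine the trade-off between running time and number of
sets to within one set.
\end{abstract}

\section{Introduction}

Let $S\subseteq\{0,1\}^n$ be an \emph{independence system}, that is, the
set of indicators of a nonempty family closed under taking subsets. Let
$W$ be an integer $d\times n$ matrix with entries in $[-\Delta,\Delta]$,
and let $f:\Z^d\rightarrow\Z$. We study the problem
\begin{equation}\label{NCO}
\min\{f(Wx)\ :\ x\in S\}\ ,
\end{equation}
in which the rows of $W$ are $d$ linear criteria and $f$ weighs them
against each other. The function $f$ is arbitrary and is presented by an
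oracle comparing its values at two points. The system $S$ is presented by
a \emph{linear-optimization oracle}, which returns a maximizer of $cx$
over $S$ for any $c\in\Z^n$. How much of problem (\ref{NCO}) can be
solved by linear optimization alone?

For matroids, with $d$ and $\Delta$ fixed, the problem is solvable in
polynomial time \cite{BLMORWW}, and is even fixed-parameter tractable
\cite{ERW}. But there is no pseudo-polynomial algorithm for finding a
matroid basis of prescribed weight \cite{DKS}. General independence
systems were studied by Lee, Onn and Weismantel. For $d=1$ and fixed
positive weights, they find in polynomial time an \emph{$r$-best}
solution, one beaten by at most $r$ attainable values, with $r$ constant;
an optimal solution requires exponentially many queries already for
weights in $\{2,3\}$ \cite{LOW1}. For $d=2$ they prove that even a
${1\over17}n$-best solution requires $2^{\Omega(\sqrt n)}$ queries
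\cite{LOW2}, and ask whether other oracles could make higher dimensions
tractable.

We keep the oracle, insist on the exact optimal value, and measure
instead by how much feasibility must be relaxed. Call $x\in\{0,1\}^n$ a
\emph{$k$-fold solution} of (\ref{NCO}) if
$$x=x^1+\cdots+x^k\ \ \mbox{for some }x^1,\dots,x^k\in S\,,\qquad
f(Wx)\ \leq\ \min\{f(Wy):y\in S\}\ .$$
So $x$ is a set of elements which can be served in $k$ feasible rounds
and is at least as good as every feasible set. A $1$-fold solution is an
optimal solution. Sums of $k$ independent sets were studied, for other
objectives, in \cite{KLMO}.

If $W\geq0$ and $f$ is nonincreasing, then Carath\'eodory's theorem easily
gives a $d$-fold solution, since it is enough to dominate each point of
the image $WS:=\{Wx:x\in S\}$. For general $f$ each point of $WS$ must be
hit exactly. The obvious way is to take a largest independent set in each
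class of equal columns of $W$, and this uses up to
$\min\{n,(2\Delta+1)^d\}$ sets. We know of no better bound in the
literature.

Our main result, in Section \ref{upper}, is that for fixed $d$ and every
$k>d$, a $k$-fold solution can be found in time
\begin{equation}\label{tradeoff}
\exp\left(\Delta^{d/(k-d)}\,\log^{O(1)}(n\Delta)\right)\ .
\end{equation}
For every fixed $\Delta$, however large, $d+1$ sets are found in
polynomial time. For $\Delta$ polynomial in $n$, a constant number of
sets is found in time $2^{O(n^\epsilon)}$, and $O(\log n/\log\log n)$
sets in quasi-polynomial time. For matroids, one independent set and
$O(\log^5n)$ further elements suffice in quasi-polynomial time. In
Section \ref{repeat} we show that if the sets may overlap, then
polylogarithmically many are found in time polynomial in $n$ and
$\Delta$. In Section \ref{lower} we show that $k-1$ sets require
$\exp(\Omega(\min\{n,\Delta^{d/(k-d)}\}))$ queries. So the exponent
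$d/(k-d)$ in (\ref{tradeoff}), which is that of Siegel's lemma, is
correct up to changing $k$ by one.

The algorithm rounds a fractional solution and cancels the rounding error
using \emph{reserves}, which are collections of small disjoint sets with
equal images. Producing such sets by the sunflower lemma is an idea of
Erd\H{o}s and S\'ark\"ozy \cite{ES}, and our pigeonhole bounds are like
those of Eisenbrand and Shmonin \cite{EiS}. Rounding in the coordinates
of a generalized arithmetic progression, and absorbing the error in a
small reserved set, is known from work on subset sums \cite{CFP}; it was
recently used for integer programming by Chen, Mao and Zhang \cite{CMZ}.
There, all elements can be combined freely. Here the solution is hidden
behind an oracle, and it need not admit reserves in all directions. The
new point is a dichotomy based on the Sauer--Shelah lemma: the part of an
independent set which admits no further reserve belongs to a short list
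that can be computed. A single linear program then pays for both the
fractional solution and the reserves.

We leave two questions open. Can the gap of one set be closed? In
particular, for fixed $\Delta$ and $d\geq2$, can a $d$-fold solution be
found in polynomial time? For $d=1$ it cannot, by \cite{LOW1}. And can
the sets in Section \ref{repeat} be made disjoint?

\section{A $k$-fold solution can be found for every $k>d$}\label{upper}

Throughout, $n\geq2$ and $\Delta\geq1$ are integers, and $\ell\geq2$ is
the least integer with
\begin{equation}\label{ell}
2^\ell\ >\ (\ell^3\Delta+1)^d\ .
\end{equation}
Thus $\ell=O(d\log(2d\Delta))$.

\begin{theorem}\label{main}
Fix $d$. Over every independence system presented by a
linear-optimization oracle, and for every $f$ presented by a comparison
oracle, a $k$-fold solution of (\ref{NCO}) can be computed
deterministically
\begin{enumerate}
\item with $k=d+1$ in polynomial time, if $\Delta$ is fixed;
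\item with $k=O(\log n/\log\log n)$ in quasi-polynomial time, if
$\Delta\leq n^{O(1)}$;
\item with $k=O(1/\epsilon)$ in time $2^{O(n^\epsilon)}$, if
$\Delta\leq n^{O(1)}$ and $0<\epsilon<1$ is fixed.
\end{enumerate}
More precisely, for all $d$, $\Delta$ and $k>d$, put
$$h\ :=\ \left\lfloor(\ell^3\Delta)^{d/(k-d)}\right\rfloor\ .$$
Then in time $n^{O(\ell^6h)}$, with an absolute implied constant, one can
compute a list of points $x\in\{0,1\}^n$, each written as a sum of $k$
points of $S$, whose images $Wx$ include every point of $WS$.
\end{theorem}

\begin{proof}
A point of the list minimizing $f(Wx)$ is a $k$-fold solution. In case 1,
$\ell$ and $h$ are constant. If $\Delta\leq n^a$ with $a\geq1$ fixed, then
$\ell=O(\log n)$. Taking $k=d+\lceil\log n/\log\log n\rceil$ gives
$h=\log^{O(1)}n$, and taking $k=d+\lceil2ad/\epsilon\rceil$ gives
$h\leq n^{\epsilon/2}\log^{O(1)}n$. So it suffices to prove the last
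statement.

Let $\cS$ be the family of subsets of $N:=\{1,\dots,n\}$ whose indicators
form $S$; its members are the \emph{independent} sets. We identify sets
with their indicators. So if $w_e$ is column $e$ of $W$, then the
\emph{image} of $X\subseteq N$ is $WX=\sum_{e\in X}w_e$. One query to the
oracle decides whether a given set is independent. We use three standard
results.
\begin{itemize}
\item The sunflower lemma \cite{ER}: among more than $\ell!(p-1)^\ell$
distinct sets of size $\ell$ there are $p$ whose pairwise intersections
are all equal.
\item The Sauer--Shelah lemma \cite{Sau,She}: a family of subsets of $N$
that shatters no set of size $v$ has at most $(n+1)^v$ members. Here $L$
is \emph{shattered} if every subset of $L$ has the form $X\cap L$ with
$X$ in the family.
\item The ellipsoid method \cite[Chapter 6]{GLS}: for rational polytopes
with vertices of polynomial bit size, optimization and separation are
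polynomial-time equivalent. So, given optimization oracles, one can find
in polynomial time a vertex of the intersection of two such polytopes, or
of one with a given rational affine subspace, if the intersection is
nonempty. One can also write any given rational point of such a polytope
as a convex combination of its vertices.
\end{itemize}

Call a sequence $g_1,\dots,g_r\in\Z^d$ \emph{$s$-free} if
$\sum_iu_ig_i\neq0$ for every nonzero $u\in\{-s,\dots,s\}^r$. For
$G=(g_1,\dots,g_r)$, also viewed as a $d\times r$ matrix, put
$$\langle G\rangle_s\ :=\ \{Gu\ :\ u\in\{-s,\dots,s\}^r\}\ ,$$
which is $\{0\}$ if $r=0$. If $G$ is $1$-free, then $(G,g)$ is $1$-free
if and only if $g\notin\langle G\rangle_1$.

\claim{1} Suppose $\|g_i\|_\infty\leq\ell^2\Delta$ for all $i$. If
$g_1,\dots,g_r$ is $1$-free then $r<\ell$. If it is $h$-free then $r<k$.

\pclaim{1} If it is $1$-free and $r\geq\ell$, then the $2^\ell$ subset
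sums of $g_1,\dots,g_\ell$ are distinct. Each of their coordinates ranges
over an interval of length at most $\ell^3\Delta$, contradicting
(\ref{ell}). If it is $h$-free and $r\geq k$, then $k<\ell$, since
$h\geq1$. The sums $\sum_{i\leq k}u_ig_i$ with $u\in\{0,\dots,h\}^k$ are
distinct, so
$$(h+1)^k\ \leq\ (h\ell^3\Delta+1)^d\ \leq\ (h+1)^d(\ell^3\Delta)^d\ ,$$
contradicting the definition of $h$.

\claim{2} Let $p\geq2$ and $J\geq2p\ell^2$, and let
$a_1,\dots,a_J\in\Z^d$ satisfy $\|a_j\|_\infty\leq\ell\Delta$. Then there
are pairwise disjoint nonempty $I_1,\dots,I_p\subseteq\{1,\dots,J\}$, each
of size at most $\ell$, such that the sums $\sum_{j\in I_i}a_j$ are all
equal.

\pclaim{2} There are ${J\choose\ell}\geq(2p\ell)^\ell$ index sets of size
$\ell$, and their sums take at most $(2\ell^2\Delta+1)^d<2^\ell$ values.
So more than $(p\ell)^\ell>\ell!(p-1)^\ell$ of them have the same sum.
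Take $p$ of these as in the sunflower lemma, and remove their common
intersection from each.

\vskip.3cm
For the rest of this section put
$$m:=2\ell^2h\,,\qquad p:=(\ell+2)m\,,\qquad v:=2p\ell^3=O(\ell^6h)\ .$$
Say that $g\in\Z^d$ is \emph{repeated} in $L\subseteq N$ if $L$ contains
$p$ pairwise disjoint sets, each of size at most $\ell^2$ and with image
$g$. Empty sets are allowed.

\claim{3} If $|L|=v$, then there are $e\in L$ and $g\in\Z^d$ such that
both $g$ and $g+w_e$ are repeated in $L$.

\pclaim{3} Let $J:=2p\ell^2$. For $j=1,\dots,J$ in turn, let $A_j$ be a
maximal subset of $L\setminus(A_1\cup\cdots\cup A_{j-1})$ whose columns
form a $1$-free sequence. By Claim 1, $|A_j|<\ell$, so some $e\in L$ lies
in no $A_j$. By maximality, for each $j$ there are
$A_j^+,A_j^-\subseteq A_j$ with
$$w_e\ =\ WA_j^+-WA_j^-\ .$$
Apply Claim 2 to $a_j:=WA_j^-$. The $p$ sets $\bigcup_{j\in I_i}A_j^-$
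are disjoint, have size at most $\ell^2$, and have a common image $g$. In
each of them replace one term $A_j^-$ by $A_j^+$. The resulting sets show
that $g+w_e$ is repeated too.

\vskip.3cm
A \emph{reserve} is a sequence of $p$ pairwise disjoint sets
$$P_1,\dots,P_{2m},\ Q_1,\dots,Q_{\ell m}\ ,$$
each of size at most $\ell^2$ and all with the same image, whose union is
independent. The common image is its \emph{value} and the union is its
\emph{support}. The reserve \emph{fits} a set $X$ if every $P$-set is
contained in $X$ and every $Q$-set is disjoint from $X$. In that case,
deleting $P$-sets or adding $Q$-sets changes $WX$ by multiples of the
value, of either sign.

Given a sequence $G$ of fewer than $\ell$ vectors and $E\subseteq N$,
call $X\subseteq E$ \emph{rigid in $E$} if $X$ is independent and no
reserve with support in $E$ and value outside $\langle G\rangle_1$ fits
$X$. The next claim is the key to the proof.

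\claim{4} If $w_e\notin\langle G\rangle_2$ for all $e\in E$, then at most
$(n+1)^v$ sets are rigid in $E$, and they can be listed in time
$n^{O(v)}$.

\pclaim{4} Suppose that the rigid sets shatter some $L\subseteq E$ of
size $v$. One of them contains $L$, so $L$ is independent. Take $e$ and
$g$ from Claim 3. Since $w_e\notin\langle G\rangle_2$, at least one of
$g$ and $g+w_e$ lies outside $\langle G\rangle_1$. The $p$ disjoint
subsets of $L$ with that image form a reserve, in any order. As $L$ is
shattered, some rigid $X$ has $X\cap L=P_1\cup\cdots\cup P_{2m}$. Then
the reserve fits $X$, a contradiction. The bound now follows from the
Sauer--Shelah lemma.

If $X$ is rigid in $E$ and $E'\subseteq E$, then $X\cap E'$ is rigid in
$E'$, and the same bound holds for $E'$. So we can add the elements of
$E$ one at a time, extend each set on the current list in both ways, and
keep the rigid extensions. Rigidity is tested by trying all of the at
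most $(n+1)^{p\ell^2}$ candidates for a reserve.

\vskip.3cm
A \emph{frame} is a possibly empty sequence of reserves with pairwise
disjoint supports, whose values form a $1$-free sequence
$G=(g_1,\dots,g_r)$. By Claim 1, $r<\ell$, so all frames can be listed in
time $n^{O(v)}$. A frame determines a partition $N=R\uplus C\uplus E$,
where $R$ is the union of the supports and
$$C:=\{e\in N\setminus R:w_e\in\langle G\rangle_2\}\,,\qquad
E:=\{e\in N\setminus R:w_e\notin\langle G\rangle_2\}\ .$$
For each frame fix a matrix $V\in\{-2,\dots,2\}^{r\times C}$ with
$$WX\ =\ GVX\qquad\mbox{for all }X\subseteq C\ .$$

The algorithm runs through all \emph{guesses}. A guess consists of a
frame, a set $T$ rigid in $E$, and a vector $b\in\{-2n,\dots,2n\}^r$. By
Claim 4 the guesses can be listed in time $n^{O(v)}$. For a guess, let
$F$ be the union of $T$ and all $P$-sets of the frame. The guess is
\emph{correct} for $Y\in\cS$ if
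$$F=Y\setminus C\quad\mbox{and}\quad b=V(Y\cap C)\,,
\qquad\mbox{so that}\quad WY=WF+Gb\ .$$

Every $Y\in\cS$ has a correct guess. Indeed, take a longest frame all of
whose reserves fit $Y$. Then $T:=Y\cap E$ is rigid in $E$, since
otherwise the frame could be extended. Moreover, $Y\cap R$ is the union
of the $P$-sets, so $F=Y\setminus C$.

We now give a procedure which either discards a guess or produces a set
$X$ with $WX=WF+Gb$ that is covered by $k$ independent sets. It never
discards a correct guess.

\step{1} We first lower the dimension from $r$ to less than $k$. Renumber
so that $g_1,\dots,g_D$ is a maximal $h$-free subsequence of $G$. By
Claim 1, $D<k$ and $D<\ell$. For each $i>D$ there are integers with
$$c_ig_i=\sum_{j\leq D}c_{ij}g_j\,,\qquad
1\leq c_i\leq h\,,\quad|c_{ij}|\leq h\ .$$
Write $\one_i$ for the $i$-th unit vector and $\one$ for the all-ones
vector. Define $\rho^i\in\Z^r$ for $i>D$, and a linear map
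$\pi:\Q^r\rightarrow\Q^D$, by
$$\rho^i:=c_i\one_i-\sum_{j\leq D}c_{ij}\one_j\,,\qquad
(\pi u)_j:=u_j+\sum_{i>D}{c_{ij}\over c_i}\,u_i\ .$$
Then $G\rho^i=0$ and $\pi\rho^i=0$. The matrix $U:=\pi V$ has $D$ rows,
and its entries are at most $2\ell h$ in absolute value.

\step{2} Discard the guess if $F\notin\cS$. Otherwise let
$$\cS'\ :=\ \{X\subseteq C\ :\ F\cup X\in\cS\}\ .$$
Linear optimization over $\cS'$ takes one query, in which the elements of
$F$ get a large weight and those outside $F\cup C$ get weight zero. Find
a vertex $z^0$ of
\begin{equation}\label{slice}
\{z\in\conv(\cS')\ :\ Uz=\pi b\}\ ,
\end{equation}
and write it as a convex combination of sets $X_1,\dots,X_q\in\cS'$.
Discard the guess if (\ref{slice}) is empty. If the guess is correct for
$Y$, then (\ref{slice}) contains $Y\cap C$.

\step{3} We aim above the target, so that all later errors can be
corrected by deletions. Find a basic optimal solution of
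$$\min\Big\{\sum_{j\leq D}\tau_j\ :\
\sum_{a=1}^q\lambda_aUX_a+\tau=\pi b+m\one\,,\ \
\sum_{a=1}^q\lambda_a=1\,,\ \ \lambda\geq0\,,\ \tau\geq0\Big\}\ .$$
By Step 2 this program is feasible with $\tau=m\one$. It has $D+1$
equations, so
\begin{equation}\label{count}
|\{a:\lambda_a>0\}|+|\{j:\tau_j>0\}|\ \leq\ D+1\ \leq\ k\ .
\end{equation}
Let $z:=\sum_a\lambda_aX_a$, and let $K$ be the union of the $X_a$ with
$\lambda_a>0$. The polytope $\{z'\in[0,1]^K:Uz'=Uz\}$ contains $z$. Take
a vertex $z'$ of it, which has at most $D$ fractional coordinates, and
put $Z:=\{e\in K:z'_e=1\}$. We then have
\begin{equation}\label{near}
Uz+\tau=\pi b+m\one\,,\qquad0\leq\tau_j\leq Dm\,,\qquad
\|Uz-UZ\|_\infty\leq2\ell hD\ .
\end{equation}

\step{4} Define $t\in\Z^r$ by $t_j:=\lfloor\tau_j\rfloor$ for $j\leq D$
and $t_i:=0$ for $i>D$. Put
$$u:=b-VZ-t\,,\qquad u':=u-\sum_{i>D}\lceil u_i/c_i\rceil\,\rho^i\ .$$
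Then $u'\in\Z^r$, $Gu'=Gu$ and $\pi u'=\pi u$. We show that
\begin{equation}\label{range}
-2m\ \leq\ u'_i\ \leq\ 0\qquad\mbox{for }i=1,\dots,r\ .
\end{equation}
For $i>D$ we have $-c_i<u'_i\leq0$, which suffices. It also gives
$|u'_j-(\pi u')_j|\leq\ell h$ for $j\leq D$. By (\ref{near}),
$$(\pi u)_j+m\ =\ (Uz-UZ)_j+(\tau_j-t_j)\ .$$
Hence, for $j\leq D$,
$$|u'_j+m|\ \leq\ \ell h+2\ell h(\ell-1)+1\ \leq\ 2\ell^2h\ =\ m\ ,$$
which proves (\ref{range}).

Obtain $X$ from $F\uplus Z$ by deleting $-u'_i$ of the $P$-sets, and
adding $t_i$ of the $Q$-sets, of the $i$-th reserve, for each $i$. There
are enough $P$-sets by (\ref{range}), and they lie in $F$. There are
enough $Q$-sets since $t_i\leq\ell m$, and they are disjoint from
$F\cup Z$. Therefore
$$WX\ =\ WF+G(VZ+u'+t)\ =\ WF+G(VZ+u+t)\ =\ WF+Gb\ .$$
The set $X$ is covered by the sets $F\cup X_a$ with $\lambda_a>0$ and the
supports of the reserves $j$ with $\tau_j>0$. All of these are
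independent, and by (\ref{count}) there are at most $k$ of them. As
subsets of independent sets are independent, this partitions $X$ into $k$
independent sets, some possibly empty.

Finding $C$, $V$ and the relations of Step 1 by exhaustive search takes
time $n^{O(v)}$, and the other steps are polynomial in $n$, $\ell$ and
$h$. So the total time is $n^{O(v)}=n^{O(\ell^6h)}$.
\end{proof}

For matroids, the loss of feasibility is confined to a few elements.

\begin{corollary}
If $\cS$ is a matroid, then in time $n^{O(\ell^6)}$ one can find a set
$X$ which becomes independent after deleting at most $2\ell^5$ elements
and satisfies $f(WX)\leq f(WY)$ for all $Y\in\cS$.
\end{corollary}

\begin{proof}
Take $k=d+\ell$, so that $h=1$ by (\ref{ell}). The system $\cS'$ is a
matroid, and $z^0$ lies in a face of $\conv(\cS')$ of dimension at most
$D$. The fractional coordinates of any point in such a face sum to at
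most $D$, by Grandoni and Zenklusen \cite[Theorem 4]{GZ}. In place of
Step 3, put $z:=z^0$, $\tau:=m\one$ and $Z:=\{e:z_e=1\}$. Then $Z\in\cS'$
and (\ref{near}) holds, which is all that the construction of $X$ in
Step 4 requires. The set $X$ has at most $Dm\ell^2\leq2\ell^5$ elements
outside the independent set $F\cup Z$.
\end{proof}

\section{Overlapping sets can be found in polynomial time}\label{repeat}

\begin{theorem}
Fix $d$. For $S$ and $f$ presented as above, one can compute, in time
polynomial in $n$ and $\Delta$, points $x^1,\dots,x^k\in S$ with
$k=O(\ell^6\log n)$ and possibly overlapping supports, such that
$$f\left(W(x^1+\cdots+x^k)\right)\ \leq\ \min\{f(Wx):x\in S\}\ .$$
\end{theorem}

\begin{proof}
Delete the elements that lie in no independent set, so that all
singletons are independent. For $g\in\Z^d$ with
$\|g\|_\infty\leq\ell\Delta$, let
$$\cA_g\ :=\ \{A\subseteq N\ :\ |A|\leq\ell\,,\ WA=g\}\ .$$
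Linear optimization over $\cA_g$ takes polynomial time by dynamic
programming. For $1\leq q\leq n$, call $(g,q)$ \emph{admissible} if there
is a point $z\in\conv(\cS)\cap q\cdot\conv(\cA_g)$. By the ellipsoid
method we can find all admissible pairs in polynomial time, each with a
point $z$ and its two convex decompositions.

\claim{5} If $(g,q)$ is admissible, then $qg$ can be written in
polynomial time as a sum of images of $O(\ell^4)$ independent sets.

\pclaim{5} Put $s:=2\ell^3$. If $q\leq s$, split $q$ copies of a member
of $\cA_g$ into singletons. Otherwise multiply $z$ by $(q-s)/q$; it stays
in $\conv(\cS)$, since $\emptyset\in\cS$. Let $C$ be the support of $z$,
and let $B\subseteq C$ be a maximal set whose columns form a $1$-free
sequence $G$. Then $|B|<\ell$ by Claim 1, and there is
$V\in\{-1,0,1\}^{B\times C}$ with $WX=GVX$ for all $X\subseteq C$. Both
$B$ and $V$ are found in polynomial time, as $3^\ell$ is polynomial in
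$\Delta$.

By Carath\'eodory's theorem, $Vz$ is a convex combination of at most
$\ell$ vectors $VX$ with $X\subseteq C$ independent. Rounding as in Step
3 gives a set $Z\subseteq C$, covered by $\ell$ independent sets, with
$\|Vz-VZ\|_\infty\leq\ell$. Similarly,
$$Vz=\sum_{a=1}^\ell\alpha_aVA_a\,,\qquad
A_a\in\cA_g\,,\quad A_a\subseteq C\,,\quad\alpha_a\geq0\,,\quad
\sum_a\alpha_a=q-s\ .$$
Put $q_0:=\sum_a\lfloor\alpha_a\rfloor$ and
$u:=\sum_a\lfloor\alpha_a\rfloor VA_a-VZ$. Then
$q-s-\ell\leq q_0\leq q-s$ and $\|u\|_\infty\leq\ell^2+\ell$, so
$\|u\|_1\leq s$. Applying $G$ gives
$$q_0g\ =\ WZ+\sum_{e\in B}u_ew_e\ .$$
Each $e\in B$ lies in some $A\in\cA_g$ from the decomposition of $z$, and
then $-w_e=W(A\setminus\{e\})-g$. Substitute this in all negative terms,
and let $\nu:=\sum_e\max\{-u_e,0\}\leq s$. This writes $(q_0+\nu)g$ as
$WZ$ plus the images of at most $s\ell$ singletons. Finally,
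$0\leq q-q_0-\nu\leq s+\ell$, and we add that many copies of a member of
$\cA_g$, split into singletons.

\vskip.3cm
Now let $Y\in\cS$. If $|Y|\geq4\ell^2$, apply Claim 2 to the columns of
$Y$, with $q:=\lfloor|Y|/(2\ell^2)\rfloor$ in place of $p$. We obtain $q$
disjoint nonempty subsets of $Y$ in the same $\cA_g$. Their union shows
that $(g,q)$ is admissible, and it has at least $|Y|/(4\ell^2)$ elements.
Remove it and repeat, until fewer than $4\ell^2$ elements remain.

So $WY$ is a sum of at most $\kappa:=\lceil4\ell^2\ln n\rceil+4\ell^2$
vectors, each a column of $W$ or of the form $qg$ with $(g,q)$
admissible. All partial sums are images of subsets of $Y$, and so lie in
$[-n\Delta,n\Delta]^d$. By breadth-first search in this box, find all
points reachable from $0$ in at most $\kappa$ such steps. They include
$WS$. Choose one minimizing $f$, and expand its steps by Claim 5.
\end{proof}

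\section{The trade-off cannot be improved by more than one set}
\label{lower}

The construction below extends the two-block system of \cite{LOW2} to $k$
blocks. A direct estimate replaces the use there of Frankl's
Erd\H{o}s--Ko--Rado theorem. The weights are adapted from Schmidt's proof
that the exponent in Siegel's lemma is sharp \cite[Chapter I]{Sch}.

\begin{theorem}
For fixed $k>d$, computing a $(k-1)$-fold solution of (\ref{NCO})
requires
$$2^{\Omega\left(\min\{n,\ \Delta^{d/(k-d)}\}\right)}$$
queries to the oracle of $S$, for $n$ and $\Delta$ large. For fixed
$d\geq2$, computing a $(d-1)$-fold solution requires $2^{\Omega(n)}$
queries already for $\Delta=1$. For fixed $d$ and $\Delta=n$, no
quasi-polynomial algorithm computes an $o(\log n/\log\log n)$-fold
solution.

More precisely, let $k\geq2$ and $t\geq1$ be integers, $M:=6k^2t$ and
$n\geq kM$. Suppose there is an $M$-free sequence
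$a_1,\dots,a_k\in\{0,\dots,\Delta\}^d$. Then there are $W$ and $f$ for
which every algorithm that finds a $(k-1)$-fold solution with probability
at least $2/3$ needs at least $2^t/(3k)$ queries in the worst case.
\end{theorem}

\begin{proof}
We begin with the last statement. We may assume $n=kM$, since further
elements can be excluded from all independent sets. Partition $N$ into
blocks $N_1,\dots,N_k$ of size $M$, and give each element of $N_i$ the
column $a_i$. Let $f$ be $-1$ at $y^*:=kt\sum_ia_i$ and $0$ elsewhere.
Since the $a_i$ are $M$-free, $WX=y^*$ holds if and only if
$|X\cap N_i|=kt$ for all $i$. Consider the independence system
$$\cS^*\ :=\ \{X\subseteq N\ :\ |X\cap N_i|>t\ \mbox{ for at most one }
i\}\ .$$
A union of $k-1$ members of $\cS^*$ meets some block in at most $(k-1)t$
elements, so its image is not $y^*$.

Let $Y$ be uniformly random among the sets with image $y^*$, and put
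$$\cS_Y\ :=\ \cS^*\cup\{X:X\subseteq Y\}\ .$$
Every $(k-1)$-fold solution over $\cS_Y$ has image $y^*$.

\claim{6} For each $c\in\Z^n$, the maxima of $cX$ over $\cS_Y$ and over
$\cS^*$ differ with probability at most $k2^{-t}$.

\pclaim{6} Replacing the negative entries of $c$ by zero changes neither
maximum, so assume $c\geq0$. Order each block by nonincreasing $c$. For
$t<r\leq kt$, the probability that $Y$ contains at least $r$ of the first
$kr$ elements of a given block is at most
$${kr\choose r}\left({kt\over M}\right)^r\ \leq\
(3k)^r\left({1\over6k}\right)^r\ =\ 2^{-r}\ .$$
So, with probability at least $1-k2^{-t}$, this happens for no block and
no $r>t$. Assume this is the case.

Let $\alpha_i$ be the $c$-weight of the first $t$ elements of $N_i$, and
$\beta_i$ that of the rest of $N_i$. The first $t$ elements of
$Y\cap N_i$ weigh at most $\alpha_i$. For $r>t$, the $r$-th element of
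$Y\cap N_i$ comes after position $kr$, so it weighs at most the average
of the elements in positions $k(r-1)+1,\dots,kr$. These groups of
positions are disjoint and come after position $t$. Hence
$$cY\ \leq\ \sum_{i=1}^k\left(\alpha_i+{\beta_i\over k}\right)
\ \leq\ \sum_{i=1}^k\alpha_i+\max_i\beta_i\ .$$
The right-hand side is the weight of a member of $\cS^*$, so the maxima
agree.

\vskip.3cm
Fix an oracle for $\cS^*$, and let the oracle for $\cS_Y$ give the same
answer whenever that answer is optimal over $\cS_Y$. Run an algorithm
that makes at most $q$ queries on both systems, with the same random
choices. Its queries over $\cS^*$ do not depend on $Y$, so by Claim 6 the
two runs differ with probability at most $qk2^{-t}$. The output has image
$y^*$ with probability at most $1/3$ over $\cS^*$, and at least $2/3$
over $\cS_Y$. Therefore $q\geq2^t/(3k)$.

It remains to supply the vectors $a_i$. For $k=d$ the unit vectors are
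$M$-free for every $M$, which gives the second assertion. For $k>d$, put
$s:=k-d$ and $\xi:=\Delta^{1/s}$. Suppose that $(\xi/2,\xi]$ contains
$ds$ distinct primes $p_{ij}$, where $i\leq d$ and $j\leq s$. Let
$\Pi_i:=\prod_jp_{ij}\leq\Delta$, and define
$$a_j:=\left({\Pi_1\over p_{1j}},\dots,{\Pi_d\over p_{dj}}\right)
\ \ (j\leq s)\,,\qquad a_{s+i}:=\Pi_i\one_i\ \ (i\leq d)\ .$$
Suppose $\sum_ju_ja_j=0$ with $u\in\Z^k$. Reading coordinate $i$ modulo
$p_{ij}$ shows that $p_{ij}$ divides $u_j$. So for $j\leq s$, either
$u_j=0$ or $|u_j|\geq\prod_ip_{ij}>(\xi/2)^d$. If $u_1,\dots,u_s$ all
vanish, then $u=0$. Thus the sequence is $M$-free whenever
$M\leq(\xi/2)^d$, and we can take
$$t\ :=\ \left\lfloor{1\over6k^2}
\min\left\{{n\over k}\,,\ 2^{-d}\Delta^{d/(k-d)}\right\}\right\rfloor\ .$$

By the prime number theorem, $(\xi/2,\xi]$ contains
$\Omega(\xi/\log\xi)$ primes. For fixed $k$ and large $\Delta$ this is
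enough, and the first assertion follows. For the third, let $\Delta=n$
and $k=o(\log n/\log\log n)$, where we may assume $k>d$. Then $\xi$ grows
faster than every power of $\log n$. So there are again enough primes,
and $t$ also grows faster than every power of $\log n$. Hence
$2^t/(3k)$ is not quasi-polynomial.
\end{proof}

\end{document}
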